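# The Price of One Forecast: Instance-Optimal Online Learning for All Agents at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SMART policy of Banerjee, Bhatt and Yu gives a single decision maker, on every sequence, regret within a constant factor of the smaller of the regret of follow-the-leader (FTL) and the worst-case rate $\sqrt n$. When bits are forecast, FTL is the same forecaster for every decision maker. We ask whether one forecast can also be instance optimal for all of them. No constant factor is possible, and the optimal competitive ratio, allowing a polylogarithmic additive term, is
$$\Theta\left(\sqrt{\frac{\log\log\log n}{\log\log\log\log n}}\right).$$
More generally, if every agent must stay within a factor $O(\alpha)$ of its own FTL regret, the optimal worst-case regret has order $\sqrt{n(1+\log\log\log n/\log\alpha)}$. The upper bound is attained by an explicit, horizon-free forecaster and holds for all bounded proper losses simultaneously. The lower bound conditions a random walk on a hierarchy of crossing events.

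## 1 Introduction

We study instance optimality when the learner publishes a forecast and other people act on it. The following example is our setting.

**Example 1 (Forecasting for many agents).** Bits $y_1,\dots,y_n$ arrive in order. Before $y_t$, a forecaster announces a possibly random $q_t\in[0,1]$. Agent $\theta\in[0,1)$ pays $\theta$ for a false alarm and $1-\theta$ for a miss, so it takes action $1$ when $q_t>\theta$. With $a_t(\theta)=\mathbb P(q_t>\theta)$, its expected loss is $(1-\theta)y_t+a_t(\theta)(\theta-y_t)$.

Let $x_t$ be the mean of the first $t$ bits, with $x_0=1/2$, and let $X_t(\theta)=t(x_t-\theta)$. The agent's regret against its best fixed action is
$$\mathrm{Reg}_n(\theta)=X_n(\theta)^+-\sum_{t\le n}a_t(\theta)(y_t-\theta).\tag{1}$$
Agent $1/2$ faces ordinary binary prediction, with losses halved.

The forecast $q_t=x_{t-1}$ makes every agent follow its own leader. By (1), the resulting regret is
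$$R_n(\theta)=\sum_{t\le n}r_t(\theta),\qquad r_t(\theta)=\begin{cases}|X_t(\theta)|&\text{if }\mathbf 1\{x_t>\theta\}\ne\mathbf 1\{x_{t-1}>\theta\},\\0&\text{otherwise.}\end{cases}$$
Note that $0\le r_t(\theta)\le|y_t-x_{t-1}|\le1$. On a single sequence, $R_n(\theta)$ can be linear in $n$ for one agent and bounded for others.

For any one agent, SMART [1] guarantees regret at most $\frac e{e-1}\min\{R_n(\theta),\sqrt n\}+1$. There is also a single forecaster that gives all agents regret $O(\sqrt n)$ [2]. Each of the two benchmarks can therefore be met for everyone at once, and we ask the same of their minimum.

**Definition 1.** A forecaster is *instance optimal for all agents*, with ratio $\gamma$ and slack $\Delta$, if for every $y^n$ and every $\theta$,
$$\mathrm{Reg}_n(\theta)\le\gamma\min\{R_n(\theta),\sqrt n\}+\Delta .$$

Running SMART separately for each agent does not produce a forecast, because $a_t(\theta)$ must be nonincreasing in $\theta$. An agent can deviate from FTL only if all agents between it and $x_{t-1}$ deviate too. Some of those agents may have so little FTL regret that they cannot afford to.

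### 1.1 Our Contributions

Write $\log x=\max\{1,\ln x\}$ and $\log^{(k)}$ for its $k$-fold iterate. The letters $c,C$ denote positive absolute constants that may change from line to line. We determine the trade-off between the two benchmarks up to such constants.

**Theorem (see Theorem 1).** For each $\alpha\ge2$, one forecaster satisfies, for all $n$, $y^n$ and $\theta$,
$$\mathrm{Reg}_n(\theta)\le C\min\Big\{\alpha R_n(\theta)+\log^6n,\ \sqrt{n\big(1+\log^{(3)}n/\log\alpha\big)}\Big\}.$$

**Theorem (see Theorem 2).** A forecaster that always satisfies $\mathrm{Reg}_n(\theta)\le\alpha R_n(\theta)+n^{0.49}$ has worst-case regret at least $c\sqrt{n(1+\log^{(3)}n/\log\alpha)}$.

A constant factor against FTL thus costs $\Theta(\sqrt{n\log\log\log n})$ in the worst case. A factor $(\log\log n)^{\epsilon}$, for any fixed $\epsilon>0$, is already compatible with $O(\sqrt n)$.

**Corollary 1.** For $C\log^6n\le\Delta\le n^{0.49}$, the optimal ratio in Definition 1 is $\Theta\big(\sqrt{\log^{(3)}n/\log^{(4)}n}\big)$.

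*Proof.* For the upper bound, take $\alpha$ of this order in Theorem 1. Conversely, Theorem 2 with $\alpha=\max\{2,\gamma\}$ gives $(\gamma+1)^2\log\alpha\ge c\log^{(3)}n$. ∎

### 1.2 Related work

The benchmark and the competitive-ratio viewpoint come from Banerjee, Bhatt and Yu [1]. The earlier FlipFlop policy [3] also competes with the actual regret of FTL. Both concern a single known loss.

Low regret for all agents is the U-calibration problem of Kleinberg, Paes Leme, Schneider and Teng [2]. Luo, Senapati and Sharan [4] found its optimal multiclass rate and showed that FTL has logarithmic regret for Lipschitz proper losses. Recent forecasters combine square-root regret with logarithmic regret for smooth losses [5, 6]. The forecaster of [7] comes within a logarithmic factor of the minimax regret of every binary proper loss.

These guarantees compare the forecaster with a worst-case rate for each loss. For a fixed agent $\theta\in(0,1)$ that rate has order $\sqrt n$, however easy the sequence is. To our knowledge, competing with every agent's FTL regret on the realized sequence has not been studied. Our results do not subsume [5, 6, 7], since we treat bounded binary losses and pay an additive $\log^6n$.

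Several of our tools are borrowed. The stability argument for exponential perturbations is due to Kalai and Vempala [8], and hierarchical treatments of movement costs appear in [9, 10]. Growing a tiny stake geometrically is the mechanism behind constant regret to a privileged benchmark [11, 12, 13]. The converse builds on Cover's averaging argument [14] and on the branching structure of random-walk crossings [15].

## 2 Instance Optimality for All Agents: Achievability via SWEEP

We work in epochs $T<t\le2T$, where $T$ is a power of two. The regret over a stretch of rounds means the increment of (1).

An agent *uses threshold* $\zeta_t$ if its action is $\mathbf 1\{x_{t-1}>\zeta_t\}$. Under FTL, agent $\theta$ uses threshold $\theta$. Over a stretch inside an epoch, define
$$\mathrm{serv}(\zeta)=\sum_t r_t(\zeta_t),\qquad \mathrm{mov}(\zeta)=T\sum_t|\zeta_t-\zeta_{t-1}|,$$
where the first move starts from $\theta$. The *cost* of $\zeta$ is the sum of these two quantities.

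**Lemma 1 (Regret of moving thresholds).** The regret of agent $\theta$ differs from $\mathrm{serv}(\zeta)$ by at most $5\,\mathrm{mov}(\zeta)$.

*Proof.* The function $G_t(z)=X_t(\theta)^+-X_t(z)^+$ is $2T$-Lipschitz and vanishes at $\theta$. The regret in round $t$ equals
$$r_t(\zeta_t)+G_t(\zeta_t)-G_{t-1}(\zeta_t)-(\zeta_t-\theta)\mathbf 1\{x_{t-1}>\zeta_t\}.$$
After telescoping, the $G$ terms contribute at most $4\,\mathrm{mov}(\zeta)$ in absolute value. The last terms contribute at most $T\max_t|\zeta_t-\theta|\le\mathrm{mov}(\zeta)$. ∎

We therefore want cheap thresholds that are nondecreasing in $\theta$. The following primitive supplies them.

**The ticket rule** $(L,\lambda,K,\alpha)$. Let $K,h\ge1$ and $J\ge0$ be integers and let $\alpha\ge 2$, with
$$L=2^J\lambda,\qquad \lambda\ge h^3,\qquad \alpha^K\ge J+1.$$
Let $Z\subset[0,L)$ be a set of points at least $2^{-h}L$ apart. Each point has a nondecreasing *count* $N_t(z)\in[0,\infty]$, fixed in advance. Dyadic subintervals of $[0,L)$ of length $\lambda$ are called *leaves*.

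1. For each dyadic interval $I$ with $|I|\ge\lambda$ and each $i\in\{0,\dots,K-1\}$, issue a ticket $(I,i)$. Its *lag* is $g=2^{i/K}|I|$, and its *rank* is $g$ plus the right endpoint of $I$. Its *allowance* is $\nu=Kg\min\{1,U^{-1/K}/\alpha\}$, where $U$ is an independent uniform variable on $[0,1]$.
2. Order the tickets by rank, breaking ties by a fixed rule. Append a *last ticket* with $I=[0,L)$ and $\nu=\infty$.
3. For each $I$ and each $k=1,\dots,h$, split $I$ into $2^k$ equal parts. Give each part an independent exponential variable of mean $|I|/k^3$. Let $\xi_I(z)$ be the sum of these variables over the parts containing $z$.
4. In round $t$, a ticket is *alive* at $z\in Z\cap I$ if $N_{t-1}(z)<\nu$. For a *start* $s$, the first ticket alive at some point $z\ge s$ is *in charge*. Among those points, output the minimizer $z_t(s)$ of $N_{t-1}(z)-\xi_I(z)$.

The output is defined as long as some point $z\ge s$ has finite count. The start $s$ is *released* when no ticket other than the last is alive at a point $z\ge s$. With $z_0=s$, the cost of round $t$ is
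$$\min\{1,N_t(z_t)-N_{t-1}(z_t)\}+|z_t-z_{t-1}|.$$

**Lemma 2.**

(a) The output $z_t(s)$ is nondecreasing in $s$. If $s$ is released, then all $s'\ge s$ are released from then on, and all points $z\ge s$ have count at least $KL/\alpha$. If $s$ is not released, neither is $z_t(s)$.

(b) If $s\in Z$ and $N=N_{t-1}(s)<\infty$, then $z_t(s)-s\le C(\lambda+\alpha N/K)$. The expected cost through round $t$ is at most $C(K\lambda+\alpha N)$.

(c) For any $s$, the expected cost before release is at most $CKL$. The expected cost through round $t$ is at most $C(KL+\min_{z\ge s}N_{t-1}(z))$.

(d) Suppose $z\ge s$ is alone in its leaf and $N_{t-1}(z)=0$. Then $z_t(s)\le z$, and $z_t(s)$ does not depend on the points to the right of $z$.

The proof is in Appendix A.

We now define the forecaster. It plays FTL until $T$ exceeds an absolute constant, which we take large enough for all the inequalities below. In a later epoch, $R(\theta)$ denotes FTL's regret since the epoch began, and *lengths on the $\theta$-axis are multiplied by $T$*. The parameters are:

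- $h=4\log_2T$, and $P$ is the power of two in $[h,2h)$;
- $K$ is the least positive integer with $\alpha^K\ge12\log_2P$;
- $D$ is the largest power of two not exceeding $\sqrt{T/K}$;
- $\delta=D/P^4$ and $B=C_0K\delta$, with $C_0\ge1$ from Lemma 3 below.

The *sites* are the rationals with denominator at most $T^2$. Cut the line into half-open *blocks* of length $D$, using a uniformly random offset in $T^{-2}\mathbb Z$. Cut each block into $P$ *segments*, and each segment into $P^3$ *cells* of length $\delta$. A site is *poor* while $R(\theta)<K\delta$.

> **Algorithm 1 (SWEEP, within one block and epoch).**
>
> **Local rule.** Each segment runs the ticket rule $(2D/P,P^3,PK,2)$ on its sites and its right endpoint, with counts $R$. In an *edge block*, one not contained in $[1/P,1-1/P]$, each site $\theta$ uses this rule with start $\theta$ throughout. All other blocks proceed as follows.
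>
> **Trials.** Each segment keeps a pointer to its leftmost cell containing a poor site. Cells left of the pointer are *passed*, and all are passed once no poor site remains. The segment holds a stake $v$, initially $T^{-2}$, and runs consecutive trials at the pointer's cell. Let $e$ be the left endpoint of that cell. A trial is won once $R(e)$ has grown by $12B$ during it. Failing that, it is lost once the cell has no poor site. A win doubles $v$ and a loss halves it.
>
> **Reversal.** When $v$ reaches $P^{-4}$, all sites of the block left of $e$ become *reversed*. This segment and those to its left immediately freeze their pointers and stop their trials.
>
> **Relay rule.** Run the ticket rule $(8D,\delta,K,\alpha)$ on an auxiliary line. In order, each segment owns $4P^3$ consecutive leaves of $[0,4D)$, which it fills from left to right. When a trial begins, the next leaf receives at its left end a single point, a *gate*, which represents $e$. Its count is $0$ until the trial ends and $\infty$ afterwards. When a cell is passed, the next leaf receives a copy of its sites, with counts $R$. The block's right endpoint is placed at $4D$, with count $R$.
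>
> **Base thresholds.** Site $\theta$ follows the first case that applies.
> 1. If reversed, it uses the ticket rule $(2D,D/P^9,K,\alpha)$ on the mirror image of the block, with counts $R$ and start $\theta$.
> 2. If passed, it uses the relay rule, starting at its own copy.
> 3. If not released by the local rule, it uses that rule with start $\theta$.
> 4. Otherwise it uses the relay rule, starting at the first leaf of the next segment (or at $4D$).
>
> **Bets.** Each trial is independently *live* with probability $v$. A live trial runs a fresh ticket rule $(\delta,P^3,1,P)$ on its cell. A site's count is the growth of $R$ during the trial while the site is poor, and $\infty$ otherwise. Each site $\theta$ of the cell uses the output $z_t(\theta)$ in place of its base threshold whenever that output is defined. The trial also draws $u$, equal to $e$ with probability $1/2$ and otherwise uniform in the cell. In rounds with $u<x_{t-1}\le z_t(e)$, every site of the block takes action $0$.

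The forecast $q_t$ is the least site in $[0,1)$ taking action $0$, or $1$ if there is none. All four instances of the ticket rule meet its parameter requirements.

**Theorem 1 (Regret of SWEEP).** For every $\alpha\ge2$, $n$, $y^n$ and $\theta$,
$$\mathrm{Reg}_n(\theta)\le C\min\Big\{\alpha R_n(\theta)+\log^6n,\ \sqrt{n\big(1+\log^{(3)}n/\log\alpha\big)}\Big\}.$$

### 2.1 Illustrating the Three Logarithms

This subsection is informal, and takes $\alpha$ constant. An agent with large FTL regret would like to move its threshold to a random point at distance $D$, where the expected FTL regret is only about $T/D$. It must carry the intervening agents along at a pace they can afford. By Lemma 2 this costs $K\approx\log J$ per unit length, where $J$ is the number of scales involved. Balancing $KD$ against $T/D$ gives $\sqrt{T\log J}$.

Initially $J\approx\log T$, which would give $\sqrt{T\log\log T}$. Cells of length $D/\mathrm{polylog}\,T$ reduce $J$ to about $\log\log T$, but the adversary can delay the passing of cells. Repeated delays make the bets profitable for all agents on the left. Those agents can then pay for a coarse sweep in the opposite direction.

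### 2.2 Proof of Theorem 1

The bets are controlled by the following lemma, proved in Appendix A.

**Lemma 3.** For a large enough absolute constant $C_0$, the following holds. Consider a live trial, complete or not, during which $R(e)$ grows by $G$. Every site $\theta<e$ in the block satisfies
$$\mathbb E\sum_t\mathbf 1\{u<x_{t-1}\le z_t(e)\}(\theta-y_t)\ge G/4-B.$$

Fix the sequence and an epoch, truncated at $n$ if necessary. Given the offset, the pointers, stakes, reversals and counts are deterministic.

**The algorithm is online.** A segment loses at most $P^3$ trials, and its wins exceed its losses by at most $2\log_2T$. It therefore runs at most $3P^3$ trials, so its leaves suffice. We apply Lemma 2 to the auxiliary line as it stands at the end of the epoch.

A site using the relay rule is not reversed, so no segment at or beyond its start is frozen. Each such segment has either passed all its cells or has a running trial. By Lemma 2(d), the output lies no further right than the first gate of a running trial at or beyond the start, and it depends only on leaves already filled. On this range, the map back to the $\theta$-axis is nondecreasing and $1$-Lipschitz.

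**The actions come from one forecast.** Every threshold lies in the closure of its block. Reversed sites form an initial part of the block and have nondecreasing thresholds at most $\theta$. All other sites have thresholds at least $\theta$.

Within a segment, unreversed sites come in four groups, in this order: passed sites, users of a trial's rule, users of the local rule, and released sites. (A released site has no poor site at or to its right in its segment.) Thresholds are nondecreasing within each group. They are nondecreasing across groups and segments for three reasons:

- A trial's outputs are poor sites of its cell.
- Local outputs of unreleased sites are unreleased and lie in the closed segment.
- Relay outputs are monotone in the start, and do not pass the point $e$ of a running trial at or beyond the start.

A bet changes the action from $1$ to $0$ at exactly the block's sites left of $e$, since all sites from $e$ onwards already take action $0$. The actions are thus nonincreasing, and they equal $\mathbf 1\{q_t>\theta\}$.

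**Random endpoints are cheap.** We have $\sum_{z\in T^{-2}\mathbb Z}r_t(z)\le2T|y_t-x_{t-1}|$. Either endpoint of $\theta$'s block is uniform on $DT$ grid points, so its expected count is at most $2T/D\le8KD$.

Suppose $\theta$ can lie in an edge block, say near $0$. The right endpoint of its segment is uniform on $DT/P$ grid points, whose counts grow only in rounds with $x_{t-1}\le3/P$. Those rounds contain at most $6T/P+1$ ones, so $\sum|y_t-x_{t-1}|\le10T/P$ over them. This endpoint therefore has expected count at most $20T/D\le CKD$. The case near $1$ is symmetric.

**Cost of the thresholds.** Let $R$ be the final value of $R(\theta)$. Lemma 2(b,c) and the endpoint estimates give two bounds on the expected cost of each case.

| Case | Bound in terms of $R$ | Worst-case bound |
|---|---|---|
| 1 | $C(\alpha R+K\delta P^{-5})$ | $CKD$ |
| 2 | $C\alpha R$ | $CKD$ |
| 3, or an edge block | $C(R+KP^4)$ | $CKD$ |
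| 4 | $CR$ | $CKD$ |

In cases 2 and 4 we have added the service at gates, which their zero counts omit. It is at most $12B+1$ per gate, and there are at most $4D/\delta$ gates. In case 2 we have $R\ge K\delta$, and Lemma 2(b) shows that only $C\alpha R/(K\delta)$ gates are reached. Case 4 occurs only if $R\ge KD$, by Lemma 2(a).

A site is in each case during at most one stretch of rounds. The cost of its base threshold is therefore at most twice the sum of these costs.

During a live trial, a site using the trial's rule has expected cost at most $CK\delta$, by Lemma 2(c). This cost is also at most $C(P^3+PR)$: use Lemma 2(b) if the site stays poor, and $R\ge K\delta$ otherwise. Leaving and rejoining the base threshold adds at most a constant times the trial and base costs. The stakes of a segment's trials sum to at most $3/P$. Live trials thus add at most $C\min\{P^2+R,KD\}$ in expectation, plus a constant times the base cost.

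**Gain from the bets.** Let $v_j$ be the stake of a segment's $j$th trial, and treat an unfinished trial as lost. By Lemma 3, this trial reduces the expected regret of every site of the block left of its cell by at least $2Bv_j$ if won, and by at least $-Bv_j$ if lost. Both quantities equal $2B(v_{j+1}-v_j)$, so the gains telescope.

A site therefore loses at most $2BT^{-2}$ to each segment on its right, and at most $1$ to all of them together. It is affected by its own segment's bets only after it is passed, and then loses at most $2BP^{-4}\le C\min\{R,KD\}$.

It remains to pay the term $CK\delta P^{-5}$ for a reversed site. If its own segment reversed it, then $R\ge K\delta$. Otherwise it gained at least $2B(P^{-4}-T^{-2})\ge K\delta P^{-4}$ from the segment that did, which covers the term.

**Summing.** By Lemma 1 and $K\le P$, each site's regret in the epoch is at most $C\min\{\alpha R+P^5,\sqrt{KT}\}$.

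Both $q_t$ and $x_{t-1}$ are sites, so any other agent acts like the nearest site on its left, under both SWEEP and FTL. That site is within $T^{-2}$ in the original units, so their regrets in the epoch differ by at most $5/T$. Finally, $P=O(\log T)$ and $K=O(1+\log^{(3)}T/\log\alpha)$. Summing over epochs proves the theorem. ∎

## 3 Instance Optimality for All Agents: Converse

The lower bound holds even when the horizon is known. It rules out a constant ratio for every slack $\Delta=o(\sqrt n)$.

**Theorem 2 (Lower bound).** Let $\alpha\ge2$ and $1\le\Delta\le\sqrt n$. Suppose $\mathrm{Reg}_n(\theta)\le\alpha R_n(\theta)+\Delta$ for all $y^n$ and $\theta$. Then for some $y^n$ and $\theta$,
$$\mathrm{Reg}_n(\theta)\ge c\sqrt{n\Big(1+\frac{\log^{(3)}(\sqrt n/\Delta)}{\log\alpha}\Big)}.$$

We first solve a game on the integers. Appendix B.2 transfers the result to bits. Notation in this section and Appendix B is independent of Section 2.

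A walk $\omega_k$ starts at $0$ and takes steps $\varepsilon_k=\pm1$. A *strategy with horizon $M$* chooses numbers $V_k(i)\in[-\alpha,\alpha]$ before step $k$, with $V_k=0$ for $k>M$. It must obey two constraints, which express that there is only one forecast:

- On $i<\omega_{k-1}$, the function $V_k$ is nonnegative and nondecreasing.
- On $i>\omega_{k-1}$, it is nonpositive and nondecreasing.

Agent $i$ *gains* $-V_k(i)\varepsilon_k$ at step $k$. Let $W_k(i)=\sum_{l\le k}V_l(i)\varepsilon_l$, and let $N_k(i)$ count the steps taken from $i$ up to time $k$. Here $N$ plays the role of FTL's regret, and $N+W$ that of the forecaster's. The strategy is *admissible* if on every path
$$s_k(i):=1/M+\alpha N_k(i)-W_k(i)\ge0\qquad(0\le i\le M,\ k\ge0).$$
We call $s_k(i)$ the *reserve* of agent $i$.

**Proposition 1.** Let $\alpha\ge2$, and let $\rho$ exceed an absolute constant. There is an integer $M$ with $\alpha\rho\le M\le\exp\exp(\alpha^{C\rho})$ such that every admissible strategy has $N_k(i)+W_k(i)\ge c\sqrt{\rho M}$ for some path, some $k\le M$ and some $0\le i\le M$.

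The proof confines the walk by an inward drift that the strategy cannot exploit.

A *passage* of $I=[z,z+m]$ runs from a visit to $z$ until the next visit to $z+m$. Let $Y_I$ count its steps $z\to z+1$. For a fair walk, $Y_I$ is geometric with mean $m$.

Each of these $Y_I$ steps ends a waiting period that starts at $z$. Suppose steps from sites at most $z$ are fair. By gambler's ruin, for $k\ge1$ the number of steps $z-k\to z-k+1$ during the passage is
$$\eta_1+\dots+\eta_{Y_I}.\tag{2}$$
The $\eta$'s are i.i.d. and independent of $Y_I$. Each is $0$ with probability $k/(k+1)$ and otherwise geometric with mean $k+1$, so it has mean $1$ and variance $2k$.

**Lemma 4 (An unexploitable barrier).** For $\rho\ge2$ and $A\ge4$ there is a power of two $b=b(\rho,A)\le\exp(A^{C\rho})$ with the following property. Let $w\ge1$ be an integer, $m=bw$, and $I=[z,z+m]\subset[0,M]$. There is an event $E_I$, determined by the steps taken from the interior of $I$ during its passage, that has probability at least $36^{-b}$ for the fair walk. Conditionally on $E_I$:

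(i) Every step has conditional mean at most $0$.

(ii) $\rho m/2\le\mathbb EY_I\le36\rho m$ and $\operatorname{Var}Y_I\le72\rho m^2$.

(iii) Under an admissible strategy, and up to any stopping time, agent $z$'s expected gain on passage steps taken from the right of $z$ is at most $36\rho(4\alpha m/A+S_I)$. Here $S_I$ is the sum of the reserves of $z,z+w,\dots,z+m-w$ when the passage begins.

The proof is in Appendix B.1.

*Proof of Proposition 1.* Let $C_1$ be a large constant, and let $\Lambda$ be the power of two in $[C_1\alpha\rho^2,2C_1\alpha\rho^2)$. Set
$$b_L=b(\rho,C_1\alpha),\quad Q=\Lambda b_L,\quad b_R=b(\rho,\Lambda Q),\quad D=8^{\Lambda Q}b_R,$$
$$w=D/Q,\qquad w'=w/\Lambda,\qquad M=\lceil10^4\rho\rceil D^2 .$$
Then $M$ has the stated size. Our target is agent $2D$.

**Approaching the target.** Condition the fair walk so that its induced walk on $w'\mathbb Z$ goes straight to $2D$. This event has probability $4^{-\Lambda Q}$, and the approach takes expected time $2Dw'$.

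Until $i$ is reached, its reserve is a nonnegative martingale for the fair walk. After conditioning, its expectation when $i$ is reached or the approach ends is at most $4^{\Lambda Q}/M$.

Now let $i\in w\mathbb Z\cap(0,D]$. During the coarse step from $i$, the fair expectations of the increment of $\alpha N(i)$ and of the absolute increment of $W(i)$ are each at most $\alpha w'$. Conditioning on the direction at most doubles them. Afterwards the walk stays right of $i$ and drifts right, so the expected reserve does not grow.

By Markov's inequality, we can fix an approach of duration at most $M/2$ after which
$$\sum_{i=2D}^{4D}s(i)\le\frac{12D\,4^{\Lambda Q}}M\le36^{-Q},\qquad \sum_{i\in w\mathbb Z\cap(0,D]}s(i)\le\frac{20\alpha D}\Lambda.\tag{3}$$

**Confining the walk.** Tile $[3D,4D]$ with $8^{\Lambda Q}$ barriers having $A=\Lambda Q$ and base length $1$. Tile $[0,D]$ with $\Lambda$ mirrored barriers having $A=C_1\alpha$ and base length $w$. Continue from $2D$ with the fair walk conditioned on all their events, each applied to its first passage. The events concern disjoint sets of steps and are independent. Stop at the time $\sigma$ when the walk leaves $(0,4D)$ or time $M$ is reached.

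Let $Y^+$ count the steps $2D\to2D+1$ before the unstopped walk hits $4D$, and define $Y^-$ symmetrically. By (2) and Lemma 4(ii), each has mean in $[\rho D/2,37\rho D]$ and variance at most $C\rho D^2$.

Since the drift is inward, the expected number of outward crossings of an edge does not increase with its distance from $2D$. The expected exit time is therefore at most $296\rho D^2$. At exit, $N(2D)\ge\min\{Y^+,Y^-\}$. For large $\rho$, the inequalities of Chebyshev and Markov give
$$\mathbb EN_\sigma(2D)\ge\rho D/8.\tag{4}$$

**Bounding the target's gain.** Let $\Gamma_R$ and $\Gamma_L$ be its expected gains inside the right and left barriers up to time $\sigma$. All other steps are fair.

Call a passage *interrupted* once it visits $2D$. Before interruption, monotonicity bounds the target's expected gain by that of the barrier's starting agent, so Lemma 4(iii) applies. Given $Y_I$, interruption has probability at most $Y_I/D$. Each excursion into the barrier has net inward displacement at most $1$. The expected gain after interruption is thus at most $\alpha\mathbb EY_I^2/D\le C\alpha\rho^2m^2/D$.

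If we condition only on the right barriers, each right reserve is a supermartingale until its barrier is reached. Conditioning also on the left barriers multiplies expectations by at most $36^Q$. Hence (3) gives
$$\Gamma_R\le C\rho\Big(\frac{\alpha D}{\Lambda Q}+1\Big)+\frac{C\alpha\rho^2D}{8^{\Lambda Q}}\le\frac{CD}{C_1Q}.$$

Until its barrier is reached, a left agent gains in expectation only inside the right barriers. By monotonicity it gains at most $\Gamma_R$ there. There are $Q$ relevant left agents, so
$$\Gamma_L\le C\rho\Big(\frac D{C_1}+\frac{20\alpha D}\Lambda+Q\Gamma_R\Big)+\frac{C\alpha\rho^2D}\Lambda\le\frac{C\rho D}{C_1}.$$

Choose $C_1$ so that $\Gamma_L+\Gamma_R\le\rho D/16$. By (3), $W(2D)\ge-1$ after the approach. Together with (4), this gives
$$\mathbb E[N_\sigma(2D)+W_\sigma(2D)]\ge\rho D/16-1\ge c\sqrt{\rho M}.\qquad∎$$

## 4 Instance-Optimal Forecasts for General Proper Losses

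A loss $\ell(q,y)$ is *proper* if $q=p$ minimizes its expectation under $y\sim\mathrm{Bernoulli}(p)$. Any decision maker who best-responds to the forecast induces such a loss.

**Corollary 2.** Simultaneously for all proper losses with values in $[0,1]$,
$$\mathrm{Reg}_\ell(\mathsf{SWEEP},y^n)\le C\min\Big\{\alpha\,\mathrm{Reg}_\ell(\mathsf{FTL},y^n)+\log^6n,\ \sqrt{n\big(1+\log^{(3)}n/\log\alpha\big)}\Big\}.$$

*Proof.* We use the standard representation of proper losses [16, 2]. Up to a function of $y$ alone, $\ell$ is a nonnegative mixture, of total mass at most $2$, of the losses in Example 1 with actions $\mathbf 1\{q>\theta\}$ or $\mathbf 1\{q\ge\theta\}$.

The forecast $x_n$ is optimal in hindsight for every component, so both regrets are the corresponding mixtures. Components of the second kind are limits of agents $\theta'\uparrow\theta$. The two components with a constant action, at $\theta=0$ and $\theta=1$, have zero regret. Integrating Theorem 1 gives the claim. ∎

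The losses in Example 1 are proper, so Theorem 2 shows that this trade-off is optimal for the whole class.

## 5 Conclusion

Instance optimality costs a constant factor for one decision maker. For all decision makers sharing a forecast, it costs $\Theta\big(\sqrt{\log^{(3)}n/\log^{(4)}n}\big)$. The gap arises because an agent can hedge only when the agents between it and the empirical mean can afford to do so too.

Our upper bound uses slack $O(\log^6n)$, whereas SMART uses slack $1$, and we do not know whether constant slack suffices here. The optimal ratio for three or more outcomes also remains open.

## Appendix A. Omitted proofs from Section 2

### A.1 Proof of Lemma 2

**Parts (a) and (d).** Order the pairs (ticket, point at which it is alive), first by ticket and then by perturbed count. The output $z_t(s)$ comes from the first pair with $z\ge s$. This proves monotonicity, and the same pair is first for the start $z_t(s)$. The rest of (a) holds because counts only grow and the ticket $([0,L),0)$ has $\nu\ge KL/\alpha$.

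In (d), the first ticket on the leaf of $z$ is alive at $z$. Every earlier ticket's interval lies to the left of that leaf.

For (b) and (c), delete the points left of $s$ and freeze the counts after time $t-1$. Let $\mu_I(j)$ be the least count in $I$ at time $j$, or $\infty$ if $I$ has no points. The *death time* $d_\tau$ of a ticket $\tau$ is the first $j$ with $\mu_I(j)\ge\nu$, or $\infty$ if there is none. A ticket takes charge exactly when its death time exceeds $0$ and all earlier tickets' death times.

**Cost while one ticket is in charge.** Condition on the allowances, which fixes the rounds $t_1,\dots,t_2$ in which the ticket is in charge. Let $m_j$ be the least value of $N_j(z)-\xi_I(z)$ over points of $I$ with $N_j(z)<\nu$. Since $\mathbb E\max\xi_I\le\sum_k|I|k^{-3}(1+k\ln2)$,
$$H:=\mathbb E[m_{t_2-1}-m_{t_1-1}]\le\mu_I(t_2-1)-\mu_I(t_1-1)+C|I|.$$

Fix a depth $k$, put $\beta=|I|/k^3$, and consider one update of the counts. Fix a depth-$k$ part and condition on all noise except its own exponential. Its least value then increases by a fixed amount $d\in[0,\infty]$.

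Given that this part holds the minimizer, its lead over the other parts stochastically dominates an exponential of mean $\beta$. It loses the minimizer with probability at most $1-e^{-d/\beta}$, while $m$ increases in expectation by at least $\beta(1-e^{-d/\beta})$. The expected number of changes of depth-$k$ part is therefore at most $Hk^3/|I|$.

It follows that the expected movement is at most $\sum_k2^{1-k}k^3H\le CH$. If the minimizer stays put, the service term equals the increase of $m$. Otherwise, and in round $t_2$, it is at most $1$. Depth $h$ separates all points, so the minimizer changes at most $Hh^3/|I|\le H$ times in expectation. Apart from the initial move, the expected cost is at most
$$C\big(|I|+\mu_I(t_2-1)-\mu_I(t_1-1)\big).\tag{5}$$

**How often tickets take charge.** Fix $\Lambda\ge\lambda$. Let $\mathcal T$ contain the tickets, other than the last, with right endpoint greater than $s$ and rank at most $s+\Lambda$. At most $2\Lambda/|I|$ intervals of each length occur, so
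$$\sum_{\mathcal T}g\le4(J+1)K\Lambda.$$
The *initial* tickets, with $|I|=\lambda$ and $i=0$, have total lag at most $2\Lambda$. Their allowances are at most $K\lambda$, so they contribute at most $CK\Lambda$ to (5).

Every other ticket $\tau=(I,i)$ has *predecessors*. If $i>0$, its predecessor is $(I,i-1)$. If $i=0$, they are the tickets of index $K-1$ on the two halves of $I$. They have lag $g'=2^{-1/K}g$ and rank at most $\mathrm{rank}(\tau)-g/(2K)$. Each ticket is a predecessor of at most one other.

Let $d'$ be the latest death time among the predecessors. For every $j$,
$$\mathbb P(d_\tau>j)\le2\,\mathbb P(d'>j)+2\alpha^{-K}.\tag{6}$$
Indeed, one predecessor has least count $\mu=\mu_I(j)$. If $\mu<Kg'$, its survival probability is at least half that of $\tau$. Otherwise $\mathbb P(\nu>\mu)\le2\alpha^{-K}$.

Let $A_\tau$ be the event that $d'$ exceeds $0$ and the death times of all other tickets before $\tau$. By independence and (6), the probability $\pi_\tau$ that $\tau$ takes charge is at most $2\mathbb P(A_\tau)+2\alpha^{-K}$.

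On $A_\tau$, assign to $\tau$ the interval $[\mathrm{rank}(\tau)-g/(2K),\mathrm{rank}(\tau))\subset(s,s+\Lambda]$. For any $v$ in this interval, the longest-lived tickets of rank at most $v$ are predecessors of $\tau$. Thus $v$ determines $\tau$, and the assigned intervals are disjoint. This gives $\sum g\mathbf 1_{A_\tau}\le2K\Lambda$. Since $\alpha^K\ge J+1$,
$$\sum_{\mathcal T}g\,\pi_\tau\le CK\Lambda.\tag{7}$$

**Adding the costs.** For a non-initial ticket, condition on the earlier allowances, and let $\mu$ be its least count when all earlier tickets have died. Its predecessors are dead, so $\mu\ge Kg'/\alpha\ge Kg/\alpha-g$. With $\mu'=\max\{\mu,Kg/\alpha\}$,
$$\mathbb E[\nu-\mu\mid\nu>\mu]\le g+\int_{\mu'}^{Kg}(\mu'/x)^K\,dx\le3g .$$
Its expected contribution to (5) is therefore at most $Cg\pi_\tau$.

A ticket's output is within $2g$ of its rank, and tickets take charge in order of rank. The initial move and the moves between tickets thus have expected total length at most $\Lambda+4\sum g\pi_\tau$. By (7), the total expected cost of $\mathcal T$ is at most $CK\Lambda$.

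Taking $\Lambda=3L$, and applying (5) to the last ticket, proves (c).

For (b), let $\sigma\in[\lambda,L]$ be the least dyadic length with $K\sigma/\alpha>N$. Then $\sigma\le\lambda+2\alpha N/K$. The index-$0$ ticket on the interval of that length containing $s$ stays alive and has rank at most $s+2\sigma$, so we may take $\Lambda=2\sigma$. If no such length exists, then $N\ge KL/\alpha$ and (b) follows from (c). ∎

### A.2 Proof of Lemma 3

Here we use the original units, in which the cell has width $\delta/T$. Write $z_t=z_t(e)$. The cell contains a poor site throughout the trial, so Lemma 2(c) gives $\mathbb E\,\mathrm{cost}(z)\le CK\delta$.

Apply Lemma 1 to agent $e$ with thresholds $z_t$ and with thresholds $u\wedge z_t$. The latter move no more than the former, so
$$\sum_t\mathbf 1\{u<x_{t-1}\le z_t\}(e-y_t)\ge\mathrm{serv}(u\wedge z)-10\,\mathrm{cost}(z).$$
With $F=\sum_t\int_e^{z_t}r_t(v)\,dv$, averaging over $u$ gives
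$$\mathbb E_u\,\mathrm{serv}(u\wedge z)\ge G/2+TF/(2\delta).$$

Replacing $e-y_t$ by $\theta-y_t$ costs at most $D/T$ in each of the $n'$ rounds with $e<x_{t-1}\le z_t$. In such a round $|y_t-x_{t-1}|\ge1/P$, because the block is not an edge block. The first half of the interval from $x_{t-1}$ to $x_t$ then has length at least $1/(4PT)$, and $r_t\ge1/(2P)$ on it. This half either lies in $[e,z_t]$ or crosses one of its endpoints. Hence
$$n'\le8P^2TF+2P\big(G+\mathrm{serv}(z)\big).$$

Our parameters satisfy $16D\delta P^2\le T$ and $2PD/T\le1/4$. The expected gain is therefore at least $G/4-11\,\mathbb E\,\mathrm{cost}(z)\ge G/4-C_0K\delta$. ∎

## Appendix B. Omitted proofs from Section 3

### B.1 Proof of Lemma 4

**Construction.** Let $B$ be the power of two in $[4A\rho,8A\rho)$, let $J=\lceil2\rho(12A)^\rho\rceil$, and put $b=B^J$. Level-$j$ intervals have length $m_j=B^jw$. For $j\ge1$, each has $B$ children of level $j-1$.

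At level $0$, let $E_I$ be the sure event and let $\Pi_0=1$. At level $j$, let $\mathbb P'$ be the fair law conditioned on the children's events, which are independent. Set
$$\kappa_j=\frac{\Pi_{j-1}}{A\rho}\mathbf 1\{\Pi_{j-1}<\rho\},\qquad \nu_j=\kappa_j\Pi_{j-1}m_j,$$
$$p_j=\mathbb P'(Y_I\le\nu_j),\qquad \Pi_j=\frac{\Pi_{j-1}}{1-p_j}.$$
The event $E_I$ requires the children's events and $Y_I>\nu_j$.

We have $p_j\Pi_{j-1}\le\Pi_j-\Pi_{j-1}$. Telescoping, and bounding the last nonzero term separately, gives
$$\sum_jp_j\kappa_j\le2/A\le1/2.\tag{8}$$

**Part (i).** After a left step from $i$, the fair walk returns to $i$ almost surely. Inserting this loop into a continuation from $i$ cannot decrease $Y_{I'}$ for any interval $I'$ of the hierarchy. A left step therefore cannot lower the conditional probability of $E_I$. Bayes' rule gives (i).

**Part (ii).** Let $\mu_j$ and $\sigma_j^2$ be the mean and variance of $Y_I$ given $E_I$. We prove by induction that
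$$1-\sum_{i\le j}p_i\kappa_i\le\frac{\mu_j}{m_j\Pi_j}\le1,\qquad\sigma_j^2\le2m_j^2\Pi_j .$$
The geometric law gives the base case. By (2),
$$\mathbb E'Y_I=B\mu_{j-1},\qquad\operatorname{Var}'Y_I\le B\sigma_{j-1}^2+m_j^2\Pi_{j-1}\le2m_j^2\Pi_{j-1}.$$

By (8), $\nu_j\le\mathbb E'Y_I/2$, so the Paley–Zygmund inequality gives $1-p_j\ge1/36$. The induction closes because
$$B\mu_{j-1}-p_j\nu_j\le(1-p_j)\mu_j\le B\mu_{j-1},\qquad(1-p_j)\sigma_j^2\le\operatorname{Var}'Y_I.$$
It also follows that $\Pi_J\le36\rho$ and $\mathbb P(E_I)\ge36^{-b}$.

It remains to show that $\Pi_J\ge\rho$. Suppose $\Pi=\Pi_{j-1}<\rho$, and put $a_0=\lfloor\kappa_jB/2\rfloor\ge2$. Number the children $a=0,\dots,B-1$. Under $\mathbb P'$ their contributions to $Y_I$ are independent.

The first $a_0$ children contribute at most $\nu_j/2$ in expectation, hence at most $\nu_j$ with probability at least $1/2$. By (2) and Jensen's inequality, child $a\ge a_0$ contributes nothing with probability at least $e^{-\Pi/a}$. Therefore
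$$p_j\ge\frac12\Big(\frac{\kappa_j}8\Big)^{\Pi}=\frac12\Big(\frac{\Pi}{8A\rho}\Big)^{\Pi}\ge\frac12(12A)^{-\rho}.$$
If $\Pi_J<\rho$, this holds at every level. Then $\Pi_J\ge\exp(\sum_jp_j)\ge e^\rho$, a contradiction.

**Part (iii).** Let $\Gamma(I)$ be the expected gain in question, given the history at the start of the passage. It is zero at level $0$.

Under $\mathbb P'$, drift occurs only inside the child being passed, and it points left. By monotonicity of $V$, agent $z$ gains at most $\sum_a\mathbb E'\Gamma(I_a)$ in expectation, where the $I_a$ are the children.

Under $\mathbb P'(\,\cdot\mid Y_I\le\nu_j)$, steps from sites at most $z$ remain fair, and the expected number of steps from $z$ is at most $2\nu_j$. Admissibility then forces the expected gain to be at least $-s(z)-2\alpha\nu_j$. Splitting $\mathbb P'$ according to whether $Y_I\le\nu_j$ gives
$$(1-p_j)\Gamma(I)\le\sum_a\mathbb E'\Gamma(I_a)+p_j\big(s(z)+2\alpha\nu_j\big).$$

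Reserves ahead of the walk are $\mathbb P'$-supermartingales, so $\sum_a\mathbb E'S_{I_a}\le S_I$. Since $p_j/\Pi_{j-1}=1/\Pi_{j-1}-1/\Pi_j$, induction yields
$$\frac{\Gamma(I)}{\Pi_j}\le2\alpha m_j\sum_{i\le j}p_i\kappa_i+\Big(1-\frac1{\Pi_j}\Big)S_I .$$
Now apply (8) and $\Pi_J\le36\rho$. ∎

### B.2 Proof of Theorem 2

Put $\rho=c_0\log^{(3)}(\sqrt n/\Delta)/\log\alpha$ for a small constant $c_0$. If $\rho$ is below a sufficiently large absolute constant, fair bits suffice, because they give agent $1/2$ expected regret at least $c\sqrt n$.

Otherwise take $M$ from Proposition 1, applied with $C'\alpha$ in place of $\alpha$ for a large constant $C'$. For small $c_0$ we have $M^4\le\sqrt n/\Delta$. With $C_2$ a large constant, define
$$\lambda=\sqrt{n/(C_2M)},\qquad\theta_i=\tfrac12+i\lambda/n .$$

Any prefix can be completed to length $n$ by repeating the bit that agrees with agent $\theta$'s leader. This leaves $R(\theta)$ unchanged and cannot decrease $\mathrm{Reg}(\theta)$. The hypothesis therefore holds at every $t\le n$, and it suffices to find large regret on a prefix.

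**The initial bits.** Emit $0$ whenever $x_{t-1}=1/2$, and a fair bit otherwise. For $\theta\ge1/2$ we then have $R_t(\theta)=0$, and $\Delta-\mathrm{Reg}_t(\theta)$ is a nonnegative supermartingale.

By the arcsine law, with probability at least $1/3$ there is a time $t\in[n/4,n/2]$ with $x_t=1/2$. By optional stopping, we can fix such a prefix with $\mathrm{Reg}_t(\theta_i)\ge-CM\Delta$ for all $0\le i\le M$.

**One step of the walk.** Suppose $t\le3n/4$ and $|x_t-\theta_i|\le4/n$. Generate a *batch* by drawing each bit with mean equal to the current empirical mean, until that mean leaves $(\theta_{i-1},\theta_{i+1})$ or time $n$ is reached. Let $\varepsilon=1$ for an upper exit and $\varepsilon=-1$ otherwise. Let $\xi$ be the change in $nx_t/\lambda$ over the batch.

During the batch, $nx_t$ is a martingale with steps of size between $1/4$ and $4$. From any history, the remaining duration thus has mean at most $C\lambda^2$. Consequently time $n$ is reached with probability at most $2e^{-cM}$. With $\beta=1/\lambda+e^{-cM}$, we obtain
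$$\mathbb E\xi=0,\qquad\|\xi-\varepsilon\|_2=O(\beta),\qquad\mathbb P(\varepsilon=1)=\tfrac12+O(\beta).$$

Let $u_t(j)=\mathbf 1\{x_{t-1}>\theta_j\}-a_t(\theta_j)$. Since $u_t(j)(x_{t-1}-\theta_j)\ge0$, the batch increases $\mathrm{Reg}(\theta_j)-R(\theta_j)$ by at least
$$U_j=\sum_tu_t(j)(y_t-x_{t-1}).$$
This sum has mean zero and $L^2$ norm $O(\lambda)$. Hence $\mathbb E[U_j\mid\varepsilon]=\lambda\big(\varepsilon v(j)+O(\beta)\big)$, where
$$v(j)=\frac{\mathbb E[U_j\xi]}\lambda=\frac n{\lambda^2}\,\mathbb E\sum_tu_t(j)\frac{x_{t-1}(1-x_{t-1})}t .$$
We have $|v(j)|\le C$. Since $a_t$ is nonincreasing in $\theta$, the function $v$ satisfies the sign and monotonicity constraints of the integer game.

For $j\ne i$, the batch increases $R(\theta_j)$ by at most $1$. Let $G$ be the increase of $R(\theta_i)$. Summing the identity
$$r_t(\theta)/t=(x_t-\theta)^+-(x_{t-1}-\theta)^+-\mathbf 1\{x_{t-1}>\theta\}(x_t-x_{t-1})$$
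gives $\lambda/10\le\mathbb EG\le\|G\|_2\le C\lambda$.

Whenever $r_t(\theta_i)>0$, the value $nx_t$ is within $8$ of its starting value. Optional stopping then gives $\mathbb E[G\xi]=O(1)$, so $\mathbb E[G\varepsilon]=O(\beta\lambda)$. Thus $\lambda/20\le\mathbb E[G\mid\varepsilon]\le C\lambda$.

**The induced strategy.** Given signs $\varepsilon_1,\dots,\varepsilon_M$, generate batches in order, each conditioned on its own sign. A batch that would begin after time $3n/4$ is empty. The expected total duration is at most $CM\lambda^2\le n/8$, so each batch is nonempty with probability at least $1/2$.

Let $V_k(j)$ be $40$ times the average of the $k$th batch's $v(j)$ over the earlier batches, taking $v=0$ for an empty batch. It depends only on $\varepsilon_1,\dots,\varepsilon_{k-1}$. After $k$ batches, for $0\le j\le M$,
$$\mathbb E\,\mathrm{Reg}(\theta_j)\ge\frac\lambda{40}\big(N_k(j)+W_k(j)\big)-CM(\Delta+\beta\lambda),$$
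$$\mathbb E R(\theta_j)\le C\lambda N_k(j)+M.$$

The hypothesis of the theorem now implies
$$W_k(j)\le C'\alpha N_k(j)+CM\Big(\frac{\Delta+\alpha}\lambda+\beta\Big)\le C'\alpha N_k(j)+\frac1M .$$
The last step uses $\alpha\le M$, $\Delta/\lambda\le CM^{-7/2}$, and that $M$ is large. The strategy is therefore admissible.

Proposition 1 supplies signs, a time and an agent with $N_k(j)+W_k(j)\ge c\sqrt{\rho M}$. For these, $\mathbb E\,\mathrm{Reg}(\theta_j)\ge c\lambda\sqrt{\rho M}\ge c\sqrt{\rho n}$, and some bit sequence attains this bound. ∎
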